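# Instance-Optimal Quantum State Certification from Matchings and Weighted Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donnell and Wadhwa showed that, with entangled measurements, the number of copies needed to test whether an unknown state equals a known state $\sigma$ is governed by the fidelity of a truncation of $\sigma$ with the maximally mixed state. We give a short, self-contained proof of both halves of their theorem. For the lower bound, we perturb $\sigma$ along a random perfect matching, so that counting fixed points of a permutation replaces concentration of Haar measure. For the upper bound, we measure one weighted swap observable and apply Chebyshev's inequality. Neither argument groups eigenvalues by magnitude.

The resulting theorem is also stronger. The upper bound has no logarithmic factors, and it discards eigenvalue mass of order $\epsilon$, as the lower bound does, rather than of order $\epsilon^2$.

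## 1 Introduction

In quantum state certification, a tester knows a $d$-dimensional state $\sigma$ and receives copies of a state $\rho$. It must tell $\rho=\sigma$ apart from $\|\rho-\sigma\|_1\ge\epsilon$. For the hardest $\sigma$ this takes $\Theta(d/\epsilon^2)$ copies [OW15, BOW19], but many hypotheses are far cheaper. O'Donnell and Wadhwa [OW25, Theorem 1.2] described how the cost $n$ varies with $\sigma$. For $0<\epsilon\le 1/24$, they proved

$$
\tilde\Omega\left(\frac{d\cdot F(\underline\sigma,I/d)}{\epsilon^2}\right)\le n\le\tilde O\left(\frac{d\cdot F(\overline\sigma,I/d)}{\epsilon^2}\right).\tag{1.1}
$$

Here $F$ is the fidelity, and the tildes hide powers of $\log(d/\epsilon)$. The states $\underline\sigma$ and $\overline\sigma$ are renormalized truncations of $\sigma$ that omit eigenvalue mass $O(\epsilon)$ and $O(\epsilon^2)$, respectively.

Their proof splits the spectrum into dyadic buckets and goes through several cases in each direction. It also draws on a log-Sobolev inequality for the unitary group [MM13], the classical instance-optimal lower bound [VV17], a Hilbert–Schmidt tester [BOW19], and structural lemmas of Chen, Li and O'Donnell [CLO22]. This leads us to ask:

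> *Can the instance-optimal bounds be proved directly, without bucketing and without these tools?*

### 1.1 Our Results

We begin by fixing the task and the truncation.

**Definition 1.1.** A tester *$\epsilon$-certifies* $\sigma$ with $n$ copies if, after an arbitrary measurement of $\rho^{\otimes n}$, it accepts with probability at least $2/3$ when $\rho=\sigma$ and rejects with probability at least $2/3$ when $\|\rho-\sigma\|_1\ge\epsilon$. The least such $n$ is denoted $n(\sigma,\epsilon)$.

Throughout, $d\ge2$, and we work in a basis where $\sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Define the tail sums

$$T_k\triangleq\sum_{i\ge k}\lambda_i .$$

For $0<\eta<1$, let $\sigma_{-\eta}$ be $\sigma$ with $\lambda_i$ replaced by zero whenever $T_i\le\eta$. This deletes as many of the smallest eigenvalues as fit within mass $\eta$. For $A\succeq0$, write $\|A\|_{1/2}=(\operatorname{tr}\sqrt A)^2$.

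**Theorem 1.2** (See Theorems 5.1 and 6.1). *For every state $\sigma$ and every $0<\epsilon\le1/2$,*

$$
\frac{\|\sigma_{-\epsilon}\|_{1/2}}{48\,\epsilon^2\ln^2(ed)}\;\le\; n(\sigma,\epsilon)\;\le\;\left\lceil\frac{2^{16}\,\|\sigma_{-\epsilon/8}\|_{1/2}}{\epsilon^2}\right\rceil .
$$

This implies (1.1). Indeed, the normalization $\hat\sigma$ of $\sigma_{-\eta}$ satisfies $d\cdot F(\hat\sigma,I/d)=\|\sigma_{-\eta}\|_{1/2}/\operatorname{tr}\sigma_{-\eta}$, and the denominator lies in $[1-\eta,1]$. Moreover, $\|\sigma_{-\epsilon/8}\|_{1/2}\le\|\sigma_{-\epsilon^2/20}\|_{1/2}$, and the right side is the quantity in the formal upper bound [OW25, Theorem 6.1]. The formal lower bound [OW25, Theorem 5.1] deletes eigenvalues in a different order. We recover that exact statement in Section 5.3.

Our lower bound comes from the following inequality, which involves neither truncation nor logarithms.

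**Theorem 1.3.** *Let $0<\epsilon\le1/2$. For every $k$ with $T_k>\epsilon$,*

$$n(\sigma,\epsilon)\ge\frac{k\,T_k}{12\,\epsilon^2}.$$

### 1.2 Related Work

**Instance-Optimal Distribution Testing.** Valiant and Valiant [VV17] proved the classical counterpart of (1.1). Their tester weights squared deviations by a fractional power of the hypothesis probabilities. We borrow this idea, with a different power.

**Mixedness Testing.** The $\Omega(d/\epsilon^2)$ bound for $\sigma=I/d$ is due to O'Donnell and Wright [OW15], who used representation theory. It was reproved in [OW25] by a quantum version of the Ingster–Suslina method. Our lower bound uses this method too, and we include its short proof. Doosti, Sweke and Wadhwa [DSW26, Appendix A] applied it to the random-sign ensemble of Liu and Acharya [LA24]. That route avoids Haar measure, but it needs control of the operator norm of a random matrix. Our ensemble can be viewed as an off-diagonal version of Paninski's paired perturbation [Pan08], with the randomness moved from the signs to the pairing. Matchings are also a familiar source of hard instances in communication complexity [BJK04].

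**Quantum State Certification.** Bucketing was brought to this problem in [CLO22] for unentangled measurements. It is used in [OW25] and in the later testers of [WC26, SST26]. The closest precedent for our tester is the $\chi^2$-observable of Bădescu, O'Donnell and Wright [BOW19], an averaged swap with weights $2/(\lambda_i+\lambda_j)$; see also [DFMO25]. We keep the form of that observable and the standard expansion of its variance. What is new is the choice of weights, which makes the test instance-optimal and the variance easy to bound.

## 2 Technical Overview

### 2.1 The Prior Proof

The lower bound of [OW25] adds an independent Haar-rotated perturbation to each bucket, and then tunes the sizes of these perturbations against one another. Singleton buckets need a separate argument, and a dominant eigenvalue needs two more. The upper bound runs different tests for the tail, for each bucket, and for each pair of buckets.

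### 2.2 Our Lower Bound

The second-moment method calls for random traceless Hermitian unitaries $A,A'$ whose overlap $\operatorname{tr}(AA')$ has a bounded exponential moment. Adjacency matrices of random perfect matchings have this property. Their overlap counts common edges, that is, fixed points of a random permutation.

For general $\sigma$, we cut the sorted spectrum into consecutive blocks of *equal length*, about $k$. We put the *same* matching in every block, scaled in proportion to that block's smallest eigenvalue. The eigenvalues in a block may vary wildly. This does no harm, because the smallest eigenvalue of one block dominates every eigenvalue of the next. Hence the mass available for perturbation is at least $T_k$.

### 2.3 Our Upper Bound

Let $\Delta=\rho-\sigma$. We estimate $\sum_{i,j}w_{ij}|\Delta_{ij}|^2$, where $w_{ij}$ is $\max(\lambda_i,\lambda_j)^{-1/2}$ capped at a suitable level. This weight is constant on each hook $\{(i,j):\min(i,j)=a\}$. A matrix supported on a hook has rank at most two, so Cauchy–Schwarz turns the weighted sum into a bound on $\|\Delta\|_1$. The variance is controlled by the cap and by the inequalities $w_{ij}^2\le w_{ii}w_{jj}$ and $\lambda_iw_{ij}\le1$.

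### Organization

Section 3 lists the textbook facts we use. Section 4 analyzes the matching ensemble. Sections 5 and 6 prove the lower and upper bounds.

## 3 Preliminaries

We write $\|\cdot\|_p$ for the Schatten norms. We use Hölder's inequality for these norms, and the bound $\|A\|_1\le\sqrt{\operatorname{rank}A}\,\|A\|_2$. Partial traces do not increase $\|\cdot\|_1$, and the pure states given by unit vectors $\psi,\phi$ are at $\|\cdot\|_1$-distance $2\sqrt{1-|\langle\psi|\phi\rangle|^2}$.

Measuring a Hermitian $X$ on a state $\tau$ gives an outcome with mean $\mu=\operatorname{tr}(\tau X)$ and standard deviation $\|(X-\mu I)\sqrt\tau\|_2$. In particular, standard deviation obeys the triangle inequality, even for noncommuting observables.

Finally, a test's acceptance probabilities on two states differ by at most half their $\|\cdot\|_1$-distance. This gives the following.

**Fact 3.1.** *Let $\rho_\theta$ be a random state that always satisfies $\|\rho_\theta-\sigma\|_1\ge\epsilon$. For $n=n(\sigma,\epsilon)$, we have $\|\mathbb E_\theta\,\rho_\theta^{\otimes n}-\sigma^{\otimes n}\|_1\ge2/3$.*

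## 4 The Quantum Ingster–Suslina Method with Matchings

We first reprove the second-moment bound of [OW25, Lemma 4.3], combined with the trace-norm inequality of [TKR+10]. Inverses are taken on the support of $\sigma$.

**Lemma 4.1.** *Let $\rho_\theta=\sigma+\Delta_\theta$ be a random state whose support lies in that of $\sigma$. Let $\theta'$ be an independent copy of $\theta$, and put $Z\triangleq\operatorname{tr}(\sigma^{-1}\Delta_\theta\Delta_{\theta'})$. Then*

$$\|\mathbb E_\theta\,\rho_\theta^{\otimes n}-\sigma^{\otimes n}\|_1^2\le\mathbb E\,(1+Z)^n-1.$$

*Proof.* Write $\omega=\mathbb E_\theta\,\rho_\theta^{\otimes n}$ and $\tau=\sigma^{\otimes n}$. By Hölder's inequality,

$$
\|\omega-\tau\|_1^2\le\|\tau^{1/2}\|_2^2\,\|\tau^{-1/2}(\omega-\tau)\|_2^2=\operatorname{tr}(\tau^{-1}\omega^2)-1=\mathbb E\left[\operatorname{tr}(\sigma^{-1}\rho_\theta\rho_{\theta'})^n\right]-1 .
$$

Since $\Delta_\theta$ and $\Delta_{\theta'}$ are traceless, $\operatorname{tr}(\sigma^{-1}\rho_\theta\rho_{\theta'})=1+Z$. ∎

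Our parameter will be a uniformly random permutation $\pi$ of $[m]=\{1,\dots,m\}$. Let $f(\pi,\pi')$ be the number of points at which $\pi$ and $\pi'$ agree.

**Lemma 4.2.** *In the setting of Lemma 4.1 with $\theta=\pi$, suppose that $\|\Delta_\pi\|_1\ge\epsilon$ and $0\le Z\le z\,f(\pi,\pi')$ for all $\pi,\pi'$, where $z>0$. Then $n(\sigma,\epsilon)\ge1/(4z)$.*

*Proof.* For $x\ge0$, expanding over subsets of the agreement set gives

$$
\mathbb E\,(1+x)^{f}=\sum_{J\subseteq[m]}x^{|J|}\Pr[\pi=\pi'\text{ on }J]=\sum_{j=0}^m\binom mj\frac{(m-j)!}{m!}\,x^j\le e^x .
$$

If $n\le1/(4z)$, it follows that

$$\mathbb E\,(1+Z)^n-1\le\mathbb E\,e^{f/4}-1\le\exp(e^{1/4}-1)-1<4/9 .$$

By Lemma 4.1 and Fact 3.1, $n(\sigma,\epsilon)$ cannot be this small. ∎

### 4.1 Warmup: Mixedness Testing

Let $P_\pi$ be the permutation matrix of $\pi$, and define

$$A_\pi\triangleq\begin{pmatrix}0&P_\pi\\P_\pi^{\mathsf T}&0\end{pmatrix}\in\mathbb R^{2m\times2m}.$$

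This matrix is symmetric and traceless. Its eigenvalues are $\pm1$, its entries are nonnegative, and $\operatorname{tr}(A_\pi A_{\pi'})=2f(\pi,\pi')$.

For $\sigma=I/d$ with $d=2m$ and $\epsilon\le1$, take $\Delta_\pi=\epsilon A_\pi/d$. Then $\|\Delta_\pi\|_1=\epsilon$ and $Z=2\epsilon^2f/d$. Lemma 4.2 gives $n(\sigma,\epsilon)\ge d/(8\epsilon^2)$.

### 4.2 Generalizing to Arbitrary States

**Lemma 4.3.** *Theorem 1.3 holds for $k\ge2$.*

*Proof.* Let $m=\lfloor k/2\rfloor\ge k/3$. Cut $\sigma$ into consecutive diagonal blocks $\sigma_1,\dots,\sigma_q$ of size $2m$, followed by a remainder of size less than $2m$. Let $\mu_b=\lambda_{2mb}$ be the smallest eigenvalue of $\sigma_b$. Since $\mu_b\ge\lambda_i$ whenever $2mb\le i<2m(b+1)$,

$$p\triangleq2m\sum_{b=1}^q\mu_b\;\ge\;T_{2m}\;\ge\;T_k\;>\;\epsilon .$$

Define

$$\Delta_\pi\triangleq\frac\epsilon p\,\bigl(\mu_1A_\pi\oplus\dots\oplus\mu_qA_\pi\oplus0\bigr).$$

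This matrix is traceless, and $\|\Delta_\pi\|_1=\epsilon$. Its $b$th block has operator norm at most $\mu_b$, while $\sigma_b\succeq\mu_bI$. So $\sigma+\Delta_\pi$ is a state whose support lies in that of $\sigma$.

When $\mu_b>0$, the matrix $\sigma_b^{-1}$ is diagonal with entries in $(0,1/\mu_b]$. The diagonal entries of $A_\pi A_{\pi'}$ are nonnegative and sum to $2f$. Therefore

$$
0\le Z=\frac{\epsilon^2}{p^2}\sum_{b:\,\mu_b>0}\mu_b^2\operatorname{tr}(\sigma_b^{-1}A_\pi A_{\pi'})\le\frac{\epsilon^2}{p^2}\sum_b\mu_b\cdot2f=\frac{\epsilon^2}{mp}\,f .
$$

Lemma 4.2 gives $n(\sigma,\epsilon)\ge mp/(4\epsilon^2)\ge kT_k/(12\epsilon^2)$. ∎

## 5 Lower Bound

This section proves the first half of Theorem 1.2.

**Theorem 5.1.** *For $0<\epsilon\le1/2$, we have $n(\sigma,\epsilon)\ge\|\sigma_{-\epsilon}\|_{1/2}/(48\epsilon^2\ln^2(ed))$.*

We complete Theorem 1.3 by treating $k=1$, and then deduce Theorem 5.1 from it.

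### 5.1 Corner Case

**Lemma 5.2.** *Theorem 1.3 holds for $k=1$; that is, $n(\sigma,\epsilon)\ge1/(12\epsilon^2)$.*

*Proof.* If $\lambda_1<1/2$, then $T_2>1/2\ge\epsilon$, and Lemma 4.3 with $k=2$ gives the claim. Otherwise, consider the unit vectors

$$|\psi\rangle=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle,\qquad|\phi\rangle=\sqrt{1-\epsilon^2}\,|\psi\rangle+\epsilon\,|2\rangle|1\rangle .$$

Tracing out the second register turns $\psi$ into $\sigma$. It turns $\phi$ into a state $\rho$ with $\rho_{12}=\rho_{21}=\epsilon\sqrt{(1-\epsilon^2)\lambda_1}\ge\epsilon/2$. Pairing $\rho-\sigma$ with $|1\rangle\langle2|+|2\rangle\langle1|$ shows that $\|\rho-\sigma\|_1\ge\epsilon$. For $n=n(\sigma,\epsilon)$, Fact 3.1 now gives

$$\tfrac23\le\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1\le2\sqrt{1-|\langle\psi|\phi\rangle|^{2n}}=2\sqrt{1-(1-\epsilon^2)^n}\le2\epsilon\sqrt n .$$

Thus $n\ge1/(9\epsilon^2)$. ∎

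### 5.2 Instance-Optimal Lower Bound

*Proof of Theorem 5.1.* Let $r$ be the last index with $T_r>\epsilon$, so that $\sigma_{-\epsilon}$ retains $\lambda_1,\dots,\lambda_r$. By Theorem 1.3,

$$n(\sigma,\epsilon)\ge\frac{M}{12\epsilon^2},\qquad\text{where }M\triangleq\max_{k\le r}kT_k .\tag{5.1}$$

For $i\le r$, the choice $k=\lceil i/2\rceil$ gives $M\ge k(i-k+1)\lambda_i\ge i^2\lambda_i/4$. Hence

$$\|\sigma_{-\epsilon}\|_{1/2}=\Bigl(\sum_{i\le r}\sqrt{\lambda_i}\Bigr)^2\le4M\Bigl(\sum_{i\le r}\frac1i\Bigr)^2\le4M\ln^2(ed).\qquad∎$$

### 5.3 The Mass Removal of O'Donnell and Wadhwa

This subsection is not needed for Theorem 1.2 or for (1.1). It checks that (5.1) also gives [OW25, Theorem 5.1] with the particular truncation used there, whose definition involves buckets.

Group the nonzero eigenvalues into buckets according to the intervals $(2^{-j-1},2^{-j}]$. Let $\beta_i$ be the size of the bucket containing $\lambda_i$. List these eigenvalues in increasing order of $\lambda_i/\beta_i$, breaking ties arbitrarily. The matrix $\sigma^*$ is obtained from $\sigma$ by deleting the longest prefix of this list with mass at most $12\epsilon$.

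**Corollary 5.3.** *For $0<\epsilon<1/12$, we have $n(\sigma,\epsilon)=\Omega\bigl(\|\sigma^*\|_{1/2}/(\epsilon^2\log^2(d/\epsilon))\bigr)$.*

*Proof.* Take $r$ and $M$ as above, and note that $r\epsilon\le M\le d$. Given $i$, let $k=\lceil\beta_i/2\rceil$. At least $\beta_i/2$ members of the bucket of $\lambda_i$ have index at least $k$, so $T_k\ge\beta_i\lambda_i/4$. Since either $T_k\le\epsilon$ or $kT_k\le M$,

$$\beta_i\lambda_i\le4\epsilon\qquad\text{or}\qquad\beta_i^2\lambda_i\le8M.\tag{5.2}$$

Call $i$ *light* if $\lambda_i/\beta_i\le\epsilon^3/M^2$. For light $i$, multiply the first alternative by $\lambda_i/\beta_i$, or the second by $(\lambda_i/\beta_i)^2$. Either way, $\lambda_i\le2\epsilon^2/M$. The light indices thus have total mass at most $2r\epsilon^2/M+T_{r+1}\le3\epsilon$. They form a prefix of the list, so all of them are deleted.

If $i$ is not light, the first alternative in (5.2) implies the second, because $\beta_i^2\lambda_i=(\beta_i\lambda_i)^{3/2}(\lambda_i/\beta_i)^{-1/2}$. So every surviving eigenvalue satisfies $\sqrt{\lambda_i}\le\sqrt{8M}/\beta_i$, and each bucket contributes at most $\sqrt{8M}$ to $\operatorname{tr}\sqrt{\sigma^*}$. Survivors exceed $\epsilon^3/d^2$, so they occupy $O(\log(d/\epsilon))$ buckets. Hence $\|\sigma^*\|_{1/2}=O(M\log^2(d/\epsilon))$, and (5.1) finishes the proof. ∎

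## 6 Upper Bound

This section proves the second half of Theorem 1.2. No two states are more than $2$ apart, so the range of $\epsilon$ below is the full range.

**Theorem 6.1.** *For $0<\epsilon\le2$, any $n\ge2^{16}\|\sigma_{-\epsilon/8}\|_{1/2}/\epsilon^2$ copies suffice to $\epsilon$-certify $\sigma$. The error probability can be reduced to $\delta$ with $O(\log(1/\delta))$ times as many copies.*

We define a weighted distance in Section 6.1, estimate it in Section 6.2, and threshold the estimate in Section 6.3.

### 6.1 A Weighted Distance

Set

$$S\triangleq\operatorname{tr}\sqrt{\sigma_{-\epsilon/8}},\qquad L\triangleq\frac{8S}{\epsilon},\qquad w_i\triangleq\min\{\lambda_i^{-1/2},L\},\qquad w_{ij}\triangleq\min\{w_i,w_j\},$$

with $w_i=L$ when $\lambda_i=0$. Note that $S\ge\operatorname{tr}\sigma_{-\epsilon/8}\ge3/4$. The $w_i$ are nondecreasing, so $w_{ij}=w_{\min(i,j)}$. Using $w_i\le\lambda_i^{-1/2}$ on the retained eigenvalues and $w_i\le L$ on the deleted ones, we get

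$$\sum_iw_i\lambda_i\le S+L\epsilon/8=2S.\tag{6.1}$$

For the unknown state $\rho$, put

$$\Delta\triangleq\rho-\sigma,\qquad D\triangleq\sum_{i,j}w_{ij}|\Delta_{ij}|^2 .$$

**Lemma 6.2.** $\|\Delta\|_1\le4\sqrt{SD}+\epsilon/2$.

*Proof.* Let $1,\dots,\ell$ be the indices with $w_i<L$. For these, $w_i\lambda_i=1/w_i$. So (6.1) gives both

$$\sum_{i\le\ell}\frac1{w_i}\le2S\qquad\text{and}\qquad\sum_{i>\ell}\lambda_i\le\frac{2S}L=\frac\epsilon4 .$$

Let $R_a$ agree with $\Delta$ on the entries with $\min(i,j)=a$ and vanish elsewhere. It is supported on one row and one column, so its rank is at most $2$. Also $D=\sum_aw_a\|R_a\|_2^2$. For $R=\sum_{a\le\ell}R_a$, Cauchy–Schwarz gives

$$\|R\|_1\le\sqrt2\sum_{a\le\ell}\|R_a\|_2\le\sqrt2\,\Bigl(\sum_{a\le\ell}\frac1{w_a}\Bigr)^{1/2}\sqrt D\le2\sqrt{SD}.$$

What remains is $\Delta-R=\Pi\rho\Pi-\Pi\sigma\Pi$, where $\Pi$ projects onto the coordinates beyond $\ell$. Both terms are positive semidefinite, and $\operatorname{tr}\Delta=0$, so

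$$\|\Delta-R\|_1\le\operatorname{tr}(\Pi\rho)+\operatorname{tr}(\Pi\sigma)=-\operatorname{tr}R+2\operatorname{tr}(\Pi\sigma)\le\|R\|_1+\epsilon/2 .$$

Adding the two bounds proves the lemma. ∎

### 6.2 The Weighted Swap Observable

Let $B\triangleq\operatorname{diag}(w_1\lambda_1,\dots,w_d\lambda_d)$. Since $w_i\lambda_i\le\sqrt{\lambda_i}$, we have $0\preceq B\preceq I$. On two copies, define

$$K\triangleq\sum_{i,j}w_{ij}\,|i\rangle\langle j|\otimes|j\rangle\langle i|,\qquad H\triangleq K-B\otimes I-I\otimes B+\operatorname{tr}(B\sigma)\,I\otimes I .$$

The operator $H$ is Hermitian, is symmetric in the two copies, and does not depend on $\rho$. On $n\ge2$ copies, the tester measures

$$X\triangleq\binom n2^{-1}\sum_{s<t}H_{st},$$

where $H_{st}$ is $H$ acting on copies $s$ and $t$.

**Lemma 6.3.** *Let $\gamma=\max\{\epsilon,\|\Delta\|_1\}$ and $v=2L\gamma/n$. On $\rho^{\otimes n}$, the observable $X$ has mean $D$ and variance at most $4vD+4v^2$.*

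*Proof.* Let $G$ be the Hermitian matrix with entries $G_{ij}=w_{ij}\Delta_{ij}$. Averaging $K$ over its second copy gives $\operatorname{tr}_2[K(I\otimes\rho)]=\sum_{i,j}w_{ij}\rho_{ij}|i\rangle\langle j|=G+B$. Since $\operatorname{tr}(B\Delta)=\operatorname{tr}(\sigma G)$, it follows that

$$\operatorname{tr}_2[H(I\otimes\rho)]=G-\operatorname{tr}(\sigma G)\,I.\tag{6.2}$$

So $H$, and hence $X$, has mean $\operatorname{tr}(\rho G)-\operatorname{tr}(\sigma G)=\operatorname{tr}(\Delta G)=D$.

Expand the variance of $X$ into the terms $\operatorname{tr}[\rho^{\otimes n}(H_{st}-DI)(H_{s't'}-DI)]$. Disjoint pairs contribute zero, and equal pairs contribute $\operatorname{Var}[H]$. If the pairs share exactly one copy, we average over the other two copies using (6.2). This leaves the variance of $G$ in the state $\rho$, which is at most $\operatorname{tr}(\rho G^2)$. Each pair meets $2(n-2)$ others in exactly one copy, so

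$$\operatorname{Var}[X]\le\frac{2(n-2)\operatorname{tr}(\rho G^2)+\operatorname{Var}[H]}{\binom n2}\le\frac4n\operatorname{tr}(\rho G^2)+\frac4{n^2}\operatorname{Var}[H].\tag{6.3}$$

In bounding both terms we use $L\gamma\ge8S\ge2S+2$. For the first, the inequalities $\lambda_iw_{ij}\le1$ and $w_{ij}\le L$ give

$$\operatorname{tr}(\rho G^2)=\operatorname{tr}(\sigma G^2)+\operatorname{tr}(\Delta G^2)\le\sum_{i,j}(\lambda_i+\gamma)\,w_{ij}^2|\Delta_{ij}|^2\le(1+L\gamma)D\le2L\gamma D .$$

For the second, $K^2$ is diagonal with entries $w_{ij}^2\le w_iw_j$. By (6.1), the standard deviation of $K$ is therefore at most

$$\sum_iw_i\rho_{ii}=\sum_iw_i\lambda_i+\sum_iw_i\Delta_{ii}\le2S+L\gamma .$$

The terms $B\otimes I$ and $I\otimes B$ each have standard deviation at most $1$. Hence $\operatorname{Var}[H]\le(2S+L\gamma+2)^2\le(2L\gamma)^2$. Substituting both bounds into (6.3) proves the lemma. ∎

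### 6.3 Proof of Upper Bound

*Proof of Theorem 6.1.* Let $D_0=\epsilon^2/(64S)$. The tester measures $X$ and rejects exactly when the outcome is at least $D_0/2$. The hypothesis $n\ge2^{16}S^2/\epsilon^2$ gives $n\ge2$ and

$$v=\frac{16S\gamma}{\epsilon n}\le\frac{\gamma\epsilon}{2^{12}S}\le\frac1{64}\cdot\frac{\gamma^2}{64S}.$$

Suppose $\rho=\sigma$. Then $D=0$ and $\gamma=\epsilon$, so $v\le D_0/64$. By Lemma 6.3 and Chebyshev's inequality, the tester rejects with probability at most $16v^2/D_0^2\le1/256$.

Suppose instead that $\|\Delta\|_1\ge\epsilon$. Then $\gamma=\|\Delta\|_1$, and Lemma 6.2 gives $D\ge\gamma^2/(64S)\ge D_0$. In particular $v\le D/64$. The tester accepts only if the outcome falls below $D/2$, which has probability at most

$$\frac{4vD+4v^2}{(D/2)^2}\le\frac14+\frac1{256}<\frac13 .$$

A majority vote over $O(\log(1/\delta))$ independent runs reduces the error to $\delta$. ∎
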